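\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}

\title{A short convergence proof for forward-backward splitting\\
with a locally Lipschitz gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brice\~no-Arias, Silva, and Yang proved that forward-backward splitting with a
constant step-size converges weakly when the gradient of the smooth term is
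Lipschitz continuous on balls, and linearly under local strong convexity. Their
argument depends on the Baillon--Haddad theorem for open convex sets. We give a
short proof, with the same step-sizes and the same rate, that uses neither this
theorem nor cocoercivity. Its main step compares two tangent planes on the ball
whose diameter joins the current iterate to a solution. The proof needs a
hypothesis on only one ball, and it allows the solution set to be unbounded.
\end{abstract}

\section{Introduction}

This note concerns the convex minimization problem below.

\begin{problem}\label{prob:main}
The data are a real Hilbert space $\HH$, a proper lower semicontinuous convex
function $\psi\colon\HH\to\left]-\infty,+\infty\right]$, and a convex G\^ateaux
differentiable function $\varphi\colon\HH\to\RR$. The set $S$ of minimizers of
$F=\psi+\varphi$ is assumed to be nonempty, and we seek a point of $S$.
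\end{problem}

Given $x_0\in\HH$ and a step-size $\gamma>0$, \emph{forward-backward splitting}
generates the sequence
\begin{equation}\label{e:FBS}
(\forall n\in\NN)\quad
x_{n+1}=\prox_{\gamma\psi}\big(x_n-\gamma\nabla\varphi(x_n)\big).
\end{equation}
The classical theory assumes that, for some constants $0\le\mu\le L<+\infty$,
\begin{equation}\label{e:cond}
(\forall y,z\in B)\quad
\mu\|y-z\|^2\le\scal{y-z}{\nabla\varphi(y)-\nabla\varphi(z)}\le L\|y-z\|^2,
\end{equation}
with $B=\HH$. If $\gamma L<2$, the iterates then converge weakly to a solution
\cite{CW}. If also $\mu>0$, they converge linearly with ratio
$\max\{|1-\gamma\mu|,|1-\gamma L|\}$ \cite{THG}. Motivated by mean field games,
Brice\~no-Arias, Silva, and Yang \cite[Theorem~5]{BSY} obtained both conclusions
using only the constants in \eqref{e:cond} for suitable balls $B$ centered at
the solutions.

The difficulty is to keep the iterates in a ball where \eqref{e:cond} holds. In
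\cite{BSY} this comes from the cocoercivity of $\nabla\varphi$ on that ball, that
is, from the Baillon--Haddad theorem on open convex sets. The textbook proof of
cocoercivity does not carry over to such sets, because the inequality behind it
can fail there \cite{Drori}. Bauschke and Combettes \cite{BC10} settled the twice
continuously differentiable case. P\'erez-Aros and Vilches \cite{PAV} settled the
general case, using generalized Hessians and a reduction to finite dimension. The
simplest proof that we know is due to Wachsmuth and Wachsmuth \cite{WW}. They
apply the parallelogram law to pairs of nearby points away from the boundary,
chain the estimates along segments, and exhaust the domain by inner subsets.

Our observation is that the algorithm only requires comparing a point $x$ of the
ball with its \emph{center} $x^*$. The ball with diameter $[x^*,x]$ lies inside
the given ball, and it contains all the points that the parallelogram argument
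needs. Hence no localization is necessary. Applied directly to
$\|\cdot\|^2/2-\gamma\varphi$, this one estimate confines the iterates and gives
the linear rate. Weak convergence then follows from the usual descent inequality.

The individual computations have earlier sources. The parallelogram estimate is
that of Berger, Absil, Jungers, and Nesterov \cite[Theorem~4.1]{BAJN}, who work
on a whole Euclidean space, and of \cite[Lemma~2.1]{WW}. Reading the rate off
$\Id-\gamma\nabla\varphi$ is classical for twice differentiable functions
\cite[Section~1.4]{Polyak}. The descent inequality is a variant of
\cite[Lemma~2.3]{BT}, its use for all $\gamma<2/L$ follows Salzo \cite{Salzo},
and the identification of the weak limit is Opial's argument \cite{Opial}. Our
contribution is the observation above and the shorter proof that results from it.
All of these computations are carried out in full below.

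Section~\ref{sec:prelim} collects a few textbook facts, and
Section~\ref{sec:main} contains the proof. The theorem of \cite{BSY} appears in
its original form as Corollary~\ref{c:BSY}.

\section{Preliminaries}\label{sec:prelim}

We write $\scal{\cdot}{\cdot}$ for the inner product of $\HH$ and $\weakly$ for
weak convergence. A \emph{ball} may be open or closed, and its radius lies in
$\left]0,+\infty\right]$. The open ball with center $x$ and radius $M$ is
$B_M(x)$.

The proximity operator $\prox_{\gamma\psi}\colon\HH\to\dom\psi$ is
$1$-Lipschitz continuous, and
\begin{equation}\label{e:prox}
p=\prox_{\gamma\psi}u\quad\Leftrightarrow\quad
(\forall y\in\HH)\;\;\gamma\psi(p)\le\gamma\psi(y)+\scal{p-y}{u-p};
\end{equation}
see \cite[Propositions~12.26 and~12.28]{BC}. If $x^*\in S$, $y\in\HH$, and
$t\in\left]0,1\right[$, then $F(x^*)\le F(x^*+t(y-x^*))$. Using the convexity of
$\psi$, dividing by $t$, and letting $t\downarrow0$, we get
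$\psi(x^*)\le\psi(y)+\scal{y-x^*}{\nabla\varphi(x^*)}$. By \eqref{e:prox}, this
means that
\begin{equation}\label{e:fix}
(\forall x^*\in S)\quad
x^*=\prox_{\gamma\psi}\big(x^*-\gamma\nabla\varphi(x^*)\big).
\end{equation}

For a G\^ateaux differentiable function $g\colon\HH\to\RR$, we denote its tangent
function at $z$ by
\[
g_z\colon y\mapsto g(z)+\scal{y-z}{\nabla g(z)}.
\]
By convexity, $\varphi=\sup_{z\in\HH}\varphi_z$. Hence $\varphi$, like $\psi$, is
weakly lower semicontinuous, and so is $F$.

Finally, let $B$ be a ball, let $\beta\ge0$, and suppose that $g$, which need not
be convex, satisfies
\begin{equation}\label{e:twosided}
(\forall y,z\in B)\quad
|\scal{y-z}{\nabla g(y)-\nabla g(z)}|\le\beta\|y-z\|^2.
\end{equation}
Then we have the Taylor bound
\begin{equation}\label{e:taylor}
(\forall y,z\in B)\quad |g(y)-g_z(y)|\le\frac{\beta}{2}\|y-z\|^2.
\end{equation}
Indeed, $h\colon t\mapsto(g-g_z)(z+t(y-z))$ is differentiable and $h(0)=0$.
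Applied to $z+t(y-z)$ and $z$, \eqref{e:twosided} gives
$|h'(t)|\le\beta t\|y-z\|^2$ for $t\in\left]0,1\right]$. Thus both functions
$t\mapsto\pm h(t)-\beta t^2\|y-z\|^2/2$ are nonincreasing on $[0,1]$.

\section{Convergence of the forward-backward algorithm}\label{sec:main}

Two tangent functions that are both close to $g$ on a ball are close to each
other there, so their slopes are close. This is the content of the following
estimate.

\begin{proposition}\label{p:center}
Let $B$ be a ball with center $z$, and let $g\colon\HH\to\RR$ be a G\^ateaux
differentiable function satisfying \eqref{e:twosided}. Then
\[
(\forall x\in B)\quad\|\nabla g(x)-\nabla g(z)\|\le\beta\|x-z\|.
\]
\end{proposition}

\begin{proof}
Let $x\in B\setminus\{z\}$, and set $c=(x+z)/2$ and $r=\|x-z\|/2$. If
$\|y-c\|\le r$, then $\|y-z\|\le 2r=\|x-z\|$, and so $y\in B$. For such $y$,
\eqref{e:taylor} and the parallelogram law give
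\[
|g_x(y)-g_z(y)|\le\frac{\beta}{2}\big(\|y-x\|^2+\|y-z\|^2\big)
=\beta\big(\|y-c\|^2+r^2\big)\le2\beta r^2.
\]
Hence, whenever $\|v\|\le r$,
\[
2\scal{v}{\nabla g(x)-\nabla g(z)}=(g_x-g_z)(c+v)-(g_x-g_z)(c-v)\le4\beta r^2.
\]
Taking the supremum over $v$ yields
$\|\nabla g(x)-\nabla g(z)\|\le2\beta r=\beta\|x-z\|$.
\end{proof}

The convergence theorem follows.

\begin{theorem}\label{t:main}
In Problem~\ref{prob:main}, let $x^*\in S$ and let $B$ be a ball centered at
$x^*$ on which \eqref{e:cond} holds with $0\le\mu\le L<+\infty$. Let $x_0\in B$,
let $\gamma>0$ satisfy $\gamma L<2$, define $(x_n)_{n\in\NN}$ by \eqref{e:FBS},
and set
\[
\rho=\max\{|1-\gamma\mu|,|1-\gamma L|\}\in[0,1].
\]
\begin{enumerate}[{\rm(i)}]
\item\label{t:i} For every $n\in\NN$, $x_n\in B$ and
$\|x_n-x^*\|\le\rho^n\|x_0-x^*\|$.
\item\label{t:ii} If $\mu>0$, then $\rho<1$ and $S=\{x^*\}$.
\item\label{t:iii} The sequence $(x_n)_{n\in\NN}$ converges weakly to a point of
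$S$.
\end{enumerate}
\end{theorem}

\begin{proof}
\eqref{t:i}: Set $g=\|\cdot\|^2/2-\gamma\varphi$ and
$T=\prox_{\gamma\psi}\circ\nabla g$. Then $x_{n+1}=Tx_n$, and $T$ fixes every
point of $S$ by \eqref{e:fix}. For $y,z\in B$, \eqref{e:cond} reads
\[
(1-\gamma L)\|y-z\|^2\le\scal{y-z}{\nabla g(y)-\nabla g(z)}
\le(1-\gamma\mu)\|y-z\|^2,
\]
so \eqref{e:twosided} holds with $\beta=\rho$. Since $\prox_{\gamma\psi}$ is
$1$-Lipschitz continuous, Proposition~\ref{p:center} gives
\begin{equation}\label{e:radial}
(\forall x\in B)\quad
\|Tx-x^*\|\le\|\nabla g(x)-\nabla g(x^*)\|\le\rho\|x-x^*\|.
\end{equation}
In particular $T(B)\subset B$, and the claim follows by induction.

\eqref{t:ii}: Here $0<\gamma\mu\le\gamma L<2$, so $\rho<1$, and \eqref{e:radial}
forces $S\cap B=\{x^*\}$. Since $S$ is convex and $B$ is a neighborhood of
$x^*$, we get $S=\{x^*\}$.

\eqref{t:iii}: Set $d_n=\|x_{n+1}-x_n\|^2$ and let $y\in\dom\psi$. By
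\eqref{t:i}, the Taylor bound \eqref{e:taylor} applies to $\varphi$ at the points
$x_n$ and $x_{n+1}$, with $\beta=L$. Together with
$\varphi_{x_n}(y)\le\varphi(y)$, it gives the first inequality below; the second
is \eqref{e:prox}:
\begin{align*}
\gamma\varphi(x_{n+1})&\le\gamma\varphi(y)
 +\scal{x_{n+1}-y}{\gamma\nabla\varphi(x_n)}+\frac{\gamma L}{2}d_n,\\
\gamma\psi(x_{n+1})&\le\gamma\psi(y)
 +\scal{x_{n+1}-y}{x_n-x_{n+1}-\gamma\nabla\varphi(x_n)}.
\end{align*}
Adding them and using
$2\scal{x_{n+1}-y}{x_n-x_{n+1}}=\|x_n-y\|^2-\|x_{n+1}-y\|^2-d_n$, we obtain
\begin{equation}\label{e:descent}
2\gamma\big(F(x_{n+1})-F(y)\big)
\le\|x_n-y\|^2-\|x_{n+1}-y\|^2+(\gamma L-1)d_n.
\end{equation}
For $n\ge1$, the choice $y=x_n$ gives
$(2-\gamma L)d_n\le2\gamma(F(x_n)-F(x_{n+1}))$. As $F$ is bounded below,
$\sum_nd_n<+\infty$. Next, take $y\in S$ and set
$s_n=\|x_n-y\|^2+\sum_{k\ge n}d_k$. Since $\gamma L-1<1$, \eqref{e:descent} gives
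\[
0\le2\gamma\big(F(x_{n+1})-\min F\big)\le s_n-s_{n+1}.
\]
Thus the nonnegative sequence $(s_n)_{n\in\NN}$ converges. Consequently,
$F(x_n)\to\min F$, and $(\|x_n-y\|)_{n\in\NN}$ converges for every $y\in S$.

By the weak lower semicontinuity of $F$, every weak sequential cluster point of
the bounded sequence $(x_n)_{n\in\NN}$ lies in $S$. If $y$ and $z$ are two such
points, then
\[
2\scal{x_n}{z-y}=\|x_n-y\|^2-\|x_n-z\|^2+\|z\|^2-\|y\|^2
\]
converges. Hence $\scal{y}{z-y}=\scal{z}{z-y}$, that is, $y=z$. The whole
sequence therefore converges weakly to a point of $S$.
\end{proof}

\begin{corollary}[{\cite[Theorem~5]{BSY}}]\label{c:BSY}
In Problem~\ref{prob:main}, assume that \eqref{e:cond} holds on each ball
$B_M(x)$ of finite radius, with constants $0\le\mu_M(x)\le L_M(x)<+\infty$.
Given $x_0\in\HH$ and $\varepsilon>0$, put
\[
M_0=\sup_{x^*\in S}\|x^*-x_0\|+\varepsilon
\quad\text{and}\quad
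\mathcal L_{M_0}=\sup_{x^*\in S}L_{M_0}(x^*).
\]
Assume that $0<\mathcal L_{M_0}<+\infty$ and $0<\gamma<2/\mathcal L_{M_0}$, and
define $(x_n)_{n\in\NN}$ by \eqref{e:FBS}.
\begin{enumerate}[{\rm(i)}]
\item For some $x^*\in S$, we have $x_n\weakly x^*$ and
$(x_n)_{n\in\NN}\subset B_{M_0}(x^*)$.
\item If $\mu_{M_0}(x^*)>0$ for some $x^*\in S$, then $S=\{x^*\}$,
$(x_n)_{n\in\NN}\subset B_{M_0}(x^*)$, and
$\|x_n-x^*\|\le\rho^n\|x_0-x^*\|$ for every $n\in\NN$, where
\[
\rho=\max\big\{|1-\gamma\mu_{M_0}(x^*)|,\,|1-\gamma L_{M_0}(x^*)|\big\}<1.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For every $x^*\in S$ we have $x_0\in B_{M_0}(x^*)$ and $\gamma L_{M_0}(x^*)<2$,
so Theorem~\ref{t:main} applies with $B=B_{M_0}(x^*)$. This gives (ii). It also
shows that the sequence converges weakly to a solution and stays in each of these
balls, including the one centered at its weak limit. This gives (i).
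\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}[{\rm(i)}]
\item The shortest earlier route to Corollary~\ref{c:BSY} that we know is
\cite[Section~3]{BSY}, with \cite[Section~2]{WW} in place of \cite{PAV}. The
proof above shares with it the Taylor bound, the parallelogram estimate, and
Opial's argument. It dispenses with the localization, chaining, and exhaustion in
\cite{WW}, and with the passage to cocoercivity. It also dispenses with the
estimate based on firm nonexpansiveness, the two ranges of $\gamma$ in the
computation of the rate, and the demiclosedness argument in \cite{BSY}. The only
ingredient added is the descent inequality \eqref{e:descent}.

\item The constants $L_{M_0}(x^*)$ are defined only if $M_0<+\infty$, that is, if
$S$ is bounded. If \eqref{e:cond} holds on $\HH$, one may also allow
$M_0=+\infty$, and the proof is unchanged. Theorem~\ref{t:main} requires neither
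condition. For example, take $\HH=\RR^2$, $\psi=0$, and $\varphi(s,t)=s^4$. Then
$S=\{0\}\times\RR$ is unbounded and $\nabla\varphi$ is not globally Lipschitz
continuous. If $x_0=(a,b)$ with $a\ne0$, Theorem~\ref{t:main} applies to the
closed ball with center $(0,b)$ and radius $|a|$, with $L=12a^2$.

\item The ratio $\rho$ is stated in \cite{BSY} to lie in $\left]0,1\right[$. It
does, except when $\mu=L=1/\gamma$. In that case $\rho=0$ and $x_1=x^*$, and the
estimates hold with the convention $0^0=1$.
\end{enumerate}
\end{remark}

\end{document}
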